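# Amortized Efficiency of Move-to-Front by Counting Exchanges

Claude

*Autonomous unpublished manuscript*

*ABSTRACT: We give a short proof of Sleator and Tarjan's theorem that the move-to-front rule for maintaining a linear list, started from the empty list, costs at most twice as much as any other algorithm. We obtain their exact inequality, with insertions, deletions, and paid exchanges all allowed. The proof needs neither a potential function nor a reduction to two-item lists. It rests on one fact: an algorithm that advances only the requested item makes no more exchanges than an algorithm that brings every requested item to the front. The same fact gives their bound for rules that move an item part of the way forward. For sequences without deletions, the argument extends to access costs whose increments are nonnegative and nonincreasing.*

## 1. INTRODUCTION

This article reexamines the amortized analysis of move-to-front. Sleator and Tarjan [7] proved that if reaching the $i$th item of a list costs $i$ and the list is initially empty, then this rule is within a factor of 2 of every algorithm, even one that knows the future. Their proof runs two algorithms side by side and follows the number of pairs of items on whose order the two lists disagree.

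Such bookkeeping can be avoided. Suppose we insist that every requested item be brought to the front by exchanges of adjacent items. Move-to-front meets this requirement with the fewest possible exchanges. Any other algorithm can be made to meet it by sending each requested item to the front and back again. Counting the exchanges in these round trips gives the factor of 2, along with every other term in the theorem.

Section 2 describes the model, reviews earlier proofs, and proves the theorem and its variant for partial moves. Section 3 treats more general access costs for sequences without deletions. Section 4 compares the proof with its predecessors. None of our proofs relies on a cited result.

## 2. SELF-ORGANIZING LISTS

We use the model of [7]. A set is stored as a linear list and undergoes a sequence $s$ of $m$ operations. Each is **access**($x$) or **delete**($x$) for an item $x$ in the set, or **insert**($x$) for an item not in the set. We call any of these a *request* for $x$. An item that is deleted and later reinserted is regarded as a new item.

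An insertion begins by appending its item to the rear of the list. With this convention, an operation of any kind costs $i$ if the requested item is found in position $i$. An algorithm rearranges its list by *exchanges* of adjacent items. Exchanges that advance the item just accessed or inserted are *free*. All others take place between operations and are *paid*, at a cost of 1 each. The *move-to-front* rule (MF) advances each accessed or inserted item to the first position and makes no other exchanges.

There are two standard ways to analyze this rule. One is the inversion potential of [7], which Avin, van Duijn, and Schmid [1] recast as a charging argument on the history of each pair of items. The other is list factoring, which Bentley and McGeoch [2] used to compare MF with a static list and which was developed further by Irani [5] and others (see [3]). It distributes the costs over pairs of items and then analyzes lists of length two.

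Our ingredients also have precedents. The number of distinct items requested between two requests for the same item is essentially the stack distance of Mattson, Gecsei, Slutz, and Traiger [6]. That one item overtakes another in MF's list at most once between requests for the latter is the observation behind [2]. The round trip is borrowed from binary search trees, where it is standard to give up a factor of 2 in order to assume that each accessed node is rotated to the root; see Wilber [8]. Fotakis et al. [4] study a generalization of list update in which requests must be served at the front, but they relate it to the unrestricted problem by the inversion potential. What we contribute is the combination of these ideas into the proof below.

Following [7], we write $C_A(s)$ for the cost of the operations to Algorithm $A$, paid exchanges excluded. We write $X_A(s)$ and $F_A(s)$ for its numbers of paid and free exchanges.

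**THEOREM 1** (Sleator and Tarjan).
*If $s$ is a sequence of $m$ operations on an initially empty set, then every Algorithm $A$ satisfies*

$$C_{\mathrm{MF}}(s) \le 2C_A(s) + X_A(s) - F_A(s) - m.$$

**PROOF.**
In an exchange, we say that the item moving forward *passes* the other. Call an algorithm *lazy* if only the currently requested item ever passes another. Call it *thorough* if, in every operation, the requested item is at the front at some moment. In both definitions we allow exchanges during a deletion, before the item is removed. We shall show:

> (∗) *On $s$, a lazy algorithm makes no more exchanges than a thorough one.*

The theorem is an instance of (∗). Let MF move an item to the front before deleting it, which changes neither its costs nor its later lists. Then MF is lazy and makes $i-1$ exchanges in an operation of cost $i$, for a total of

$$C_{\mathrm{MF}}(s) - m. \tag{1}$$

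Let $B$ imitate $A$, paid exchanges included, but with a detour. When $A$ finds the requested item in position $i$ and makes $e$ free exchanges ($e=0$ for a deletion), $B$ moves the item to the front and then back to position $i-e$. This takes $2(i-1)-e$ exchanges. Thus $B$ is thorough, and its total is

$$2(C_A(s) - m) - F_A(s) + X_A(s). \tag{2}$$

By (∗), (1) is at most (2), which is the theorem.

To prove (∗), consider an access or insertion of an item $y$. Its *gap* consists of the later operations that precede the next request for $y$, or all later operations if there is no such request. Let $k$ be the number of distinct items requested in the gap.

*Under the lazy algorithm, $y$ is passed at most $k$ times during the gap.* Only these $k$ items can pass $y$, and none can do so twice, because $y$ passes nothing during the gap.

*Under the thorough algorithm, $y$ is passed at least $k$ times between its moment at the front and the end of the gap.* Each of the $k$ items is behind $y$ at that moment or is appended behind it later, and must pass $y$ to reach the front.

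Now sum over all accesses and insertions. Every lazy exchange is counted, since the item passed is present but not currently requested, and so is in one of its gaps. No thorough exchange is counted twice, since the periods considered for any one item are disjoint. This proves (∗). □

Nonempty initial lists require no new argument. Statement (∗) holds whenever the two algorithms start from the same list: prefix $s$ with insertions of its items from last to first, let both algorithms serve these by move-to-front, and cancel the equal numbers of exchanges. If the initial lists of MF and $A$ contain the same items but order $I$ pairs differently, let $B$ start from MF's list and convert it to $A$'s with $I$ exchanges. This adds $I$ to the bound, as in [7].

Since (∗) applies to every lazy algorithm, it also gives the second theorem of [7].

**THEOREM 2** (Sleator and Tarjan).
*Let $d\ge1$, and let* MF($d$) *be a rule that makes only free exchanges and advances an accessed or inserted item from position $i$ by at least $i/d-1$ places. For $s$ and $A$ as in Theorem 1,*

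$$C_{\mathrm{MF}(d)}(s) \le d\,\bigl(2C_A(s) + X_A(s) - F_A(s) - m\bigr).$$

**PROOF.**
Let MF($d$) move an item to the front before deleting it. The rule is lazy and makes at least $C_{\mathrm{MF}(d)}(s)/d-m$ exchanges. By (∗), this is at most (2). □

## 3. MORE GENERAL ACCESS COSTS

Sleator and Tarjan also consider nonlinear access costs. In the absence of deletions, we can treat such costs by weighting the exchanges. Let an operation on the item in position $i$ cost $f(i)$, and give an exchange of the items in positions $i$ and $i+1$ the weight $w_i=f(i+1)-f(i)$. In this section $C_A(s)$ is measured with $f$, and $X_A(s)$ and $F_A(s)$ are the total weights of the paid and free exchanges.

**THEOREM 3.**
*Suppose $w_1\ge w_2\ge\cdots\ge0$. If $s$ is a sequence of $m$ accesses and insertions on an initially empty set, then every Algorithm $A$ satisfies*

$$C_{\mathrm{MF}}(s) \le 2C_A(s) + X_A(s) - F_A(s) - mf(1).$$

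**PROOF.**
Moving an item between positions $j$ and $i\ge j$, in either direction, takes exchanges of total weight $f(i)-f(j)$. Hence the exchanges of MF and of $B$ have total weights (1) and (2), with $mf(1)$ in place of $m$. It suffices to compare these weights gap by gap.

Let $y$ and $k$ be as in the proof of Theorem 1. In MF's list, $y$ starts the gap at the front. As there are no deletions, it is in position $j$ just before it is passed for the $j$th time. These passes therefore weigh at most $w_1+\cdots+w_k$.

In $B$'s list, counting from its moment at the front, $y$ is in position at most $j$ just before it is passed for the $j$th time. The first $k$ passes therefore weigh at least $w_1+\cdots+w_k$. Summing as before completes the proof, since the uncounted exchanges of $B$ have nonnegative weight. □

Deletions cannot be allowed in this weighted inequality. Take $f(i)=\min(i,2)$, insert $a$, $b$, and $c$, and then delete $c$ and $a$. Move-to-front pays 8. Let $A$ act like MF, except that after the insertions it exchanges the last two items, which has weight 0. Then $C_A(s)=7$, $X_A(s)=0$, and $F_A(s)=2$, so the right-hand side is $14-2-5=7$.

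## 4. REMARKS

The potential proof of Theorem 1 must introduce inversions and amortized time, divide the items preceding the requested one according to their places in the other list, and bound the change in potential for operations, free exchanges, and paid exchanges. The charging proof of [1] follows the same inversions through time. A factoring proof must show that the costs of both algorithms decompose over pairs, and then still compare MF with an arbitrary algorithm on two items.

The proof given here never compares MF's list with $A$'s. Each exchange count is compared, in a single sentence, with a number $k$ that depends only on the request sequence. The proof also accounts for the form of the bound. Move-to-front is both lazy and thorough, so it is exactly optimal, in number of exchanges, among thorough algorithms. The term $2C_A(s)$ comes from the round trips, $-F_A(s)$ from the part of each return trip that $A$'s free exchanges make unnecessary, and $X_A(s)$ from copying the paid exchanges. The term $-m$ appears because position $i$ is only $i-1$ exchanges from the front.
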